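\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\tp}{\operatorname{top}}

\title{Depth Replaces Width and Tree Size in Deep Forest\\ at Nearly Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep forests stack layers of decision trees, and their size is governed by depth, width, and tree size. Lyu et al.\ (2024) show that depth can be exponentially more efficient than width, but leave open whether depth can always take the place of width. This work answers the question. With one tree per layer it cannot: some forests of size $S$ require size $2^{\Omega(S)}$. With $w\geqslant 3$ trees per layer, each having at most $w+1$ splits, every forest of size $S$ is expressed exactly with size $S^{1+O(w2^{-w})}\polylog S$. Thus, for any $\delta>0$, constant width and constant tree size cost only a factor $O(S^{\delta})$. The proof gives constant-width branching programs of length $O(n^{1+\delta})$ for majority, which nearly meets the $\Omega(n\log n)$ lower bound known since the 1980s.
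\end{abstract}

\section{Introduction}

A random forest \cite{breiman} evaluates many trees side by side and takes a vote. A deep forest \cite{zhou} arranges trees in layers and appends the predictions of each layer to the input of the next. It can therefore grow in three directions: more layers (depth), more trees per layer (width), or larger trees (tree size). A basic question is which of these resources can stand in for the others.

Lyu, Wu, Zheng, and Ye \cite{lyu} compare the three resources through deep trees, which have one tree per layer. For depth against tree size, they prove both a separation and a worst-case guarantee: deep trees are exponentially smaller than decision trees on parity functions, and are never larger by more than a factor linear in the input dimension. For depth against width, they prove only the separation. Without a worst-case guarantee, one cannot conclude that depth is the stronger resource, since width might be exponentially better on other concepts. For ReLU networks, such a guarantee is due to Vardi, Yehudai, and Shamir \cite{vardi}.

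The obstacle for forests is memory. A neuron carries a real number and can accumulate a vote, whereas a layer of $w$ trees carries $w$ bits. Even the simplest forest, a vote of $n$ stumps, then raises a classical problem: how long must a computation be to find the majority of $n$ bits with a constant amount of memory? Barrington's theorem \cite{barrington} gives polynomial length, and the classical lower bound is $\Omega(n\log n)$ \cite{alon,babai}. To our knowledge, no subquadratic upper bound has appeared for any constant amount of memory.

\paragraph{Contributions.} This paper determines when depth can replace width and bounds the cost, as summarized in Table~\ref{tab:results}.
\begin{itemize}
\item We show that majority has branching programs of width $W$ and length $n^{1+O(\log W/W)}\polylog n$ for every $W\geqslant5$ (Theorem~\ref{thm:bp}). The exponent at constant width is thus arbitrarily close to $1$.
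\item We prove the missing worst-case guarantee, with nearly linear overhead (Theorem~\ref{thm:main}). It removes width and tree size at the same time, does not depend on the input dimension, and also covers boosted ensembles.
\item We show that the guarantee fails exponentially for deep trees (Theorem~\ref{thm:one}), and that no small width makes the overhead constant (Theorem~\ref{thm:superlinear}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case size of a deep forest that expresses a forest of size $S$.}
\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
Trees per layer & Size & Source\\
\midrule
$1$ & $2^{\Theta(S)}$ & Theorem~\ref{thm:one}\\
$2$ & superpolynomial unless majority is in $\mathrm{ACC}^0$ & \cite{therien}, see Section~\ref{sec:lower}\\
$w\geqslant3$ & at most $S^{1+O(w2^{-w})}\polylog S$ & Theorem~\ref{thm:main}\\
$\lceil\log\log S\rceil$ & $S(\log S)^{\Theta(1)}$ & Theorems~\ref{thm:main} and~\ref{thm:superlinear}\\
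\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:main} states the results and explains their proofs. Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the appendices.

\section{Related work}\label{sec:related}

The theory of deep forests has mostly addressed statistical questions, such as the risk of two-layer tree networks \cite{arnould}. On the side of expressiveness, Akutsu et al.\ \cite{akutsu} trade the number of trees against tree size within one layer, and Lyu et al.\ \cite{lyu} introduce the comparison with depth that we continue. As in \cite{lyu,miller}, our layers pass on the predictions of individual trees.

A narrow deep forest is essentially a bounded-width branching program. Borodin et al.\ \cite{borodin} conjectured that majority is hard for such programs. Yao \cite{yao} proved a superpolynomial bound at width two, and Barrington \cite{barrington} refuted the conjecture at width five. Barrington's theorem already implies that three trees per layer simulate a forest with \emph{some} polynomial overhead; our contribution is the exponent. The known constructions convert a formula for majority into a program \cite{cai,cleve}. Cleve's conversion is almost lossless at large constant width, but the formulas \cite{paterson,sergeev} have exponents well above $2$. Maslov et al.\ \cite{maslov} obtain length $O(n^{5.42})$ with three bits of memory, against $O(n^2)$ with one qubit. Sinha and Thathachar \cite{sinha} reach length $n\polylog n$ by Chinese remaindering, with a width that grows with $n$. The lower bound $\Omega(n\log n)$ is from \cite{alon,babai}; see also \cite{lecomte}.

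Our upper bound combines three classical tools: Barrington's commutators, carry-save addition \cite{paterson}, and shallow circuits for Chinese remaindering \cite{beame,sinha}. The idea of simulating a large gate with few calls to each input appears in \cite{cleve} and in catalytic computation \cite{buhrman,potechin,alekseev}. Those gates use a number of states at least exponential in the fan-in, whereas our counter uses a logarithmic number. Our exponential lower bound uses the decision-list structure of width two \cite{borodin}, certifying polynomials \cite{aspnes,kopparty}, and the algebraic immunity of majority \cite{dalai}. The general method of \cite{razborov,smolensky} would give $2^{n^{\Omega(1)}}$ in place of our $2^{\Omega(n)}$.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal X\subset\mathbb R^n$ be the input space and $\mathcal Y=\{-1,+1\}$ the output space. We write $[p]=\{1,\dots,p\}$, and $\log$ has base $2$. Each parent node of a decision tree tests whether one feature is at most a threshold. Following \cite{lyu}, a tree with $k$ parent nodes has size $3k+1$, and the size $\dim(h)$ of a model is the total size of its trees.

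A \emph{$B$-bit forest} consists of trees $h_1,\dots,h_N$ of arbitrary sizes with leaf values in $\{0,\dots,2^B-1\}$, together with a threshold $\theta$. It predicts $+1$ exactly when $h_1(\bm x)+\dots+h_N(\bm x)\geqslant\theta$. After shifting and scaling, this covers boosted binary classifiers with fixed-point leaves. Let $\mathcal H_{\mathrm F}$ be the set of $1$-bit forests, which includes majority votes. Random tie-breaking, as used in \cite{lyu}, gives no advantage: its error is the average of the errors of the two constant tie-breaking rules.

A \emph{deep forest} of width $w$ and depth $D$ has $D$ layers of $w$ trees with labels in $\mathcal Y$. The first layer reads $\bm x$. Layer $d>1$ reads $\bm x$ and the predictions $\bm y^{(d-1)}\in\mathcal Y^w$ of layer $d-1$. The output is the prediction of the first tree of layer $D$. We use two hypothesis spaces:
\begin{itemize}
\item $\mathcal H_w$ contains the deep forests of width at most $w$, with any depth and any tree size.
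\item $\mathcal H_w^\circ\subset\mathcal H_w$ contains those whose trees have at most $w+1$ parent nodes.
\end{itemize}
The deep trees of \cite{lyu} belong to $\mathcal H_1$. We prove upper bounds for $\mathcal H_w^\circ$ and lower bounds for $\mathcal H_w$.

\begin{definition}[\cite{lyu}]
For a hypothesis space $\mathcal H$, a concept $c$, a distribution $\mathcal D$, and $\epsilon\in[0,1]$, the approximation complexity is
\[
\mathcal C(\mathcal H,c,\mathcal D,\epsilon)=\min\Big\{\dim(h)\;\Big|\;h\in\mathcal H,\ \Pr_{\bm x\sim\mathcal D}[h(\bm x)\neq c(\bm x)]\leqslant\epsilon\Big\}.
\]
\end{definition}

An \emph{oblivious branching program} of width $W$ has $W$ states and a start state. Each step reads one input bit, at a position fixed in advance, and updates the state as a function of the state and that bit. The final state determines the output, and the length is the number of steps. It is a \emph{permutation program} if every update permutes the states for each value of the bit.

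Circuits consist of NOT gates and binary AND and OR gates. We use the standard fact that the sum of $u$ integers with $u$ binary digits, and the difference and comparison of two such integers, have circuits of depth $O(\log u)$ \cite{wegener}. All constants hidden by asymptotic notation are absolute. Appendix~\ref{app:symbols} collects the symbols.

\section{Main results}\label{sec:main}

Section~\ref{sec:count} shows how to count votes with few states. Section~\ref{sec:upper} uses this to replace width and tree size by depth. Section~\ref{sec:lower} gives the limits of such a replacement.

\subsection{Counting with few states}\label{sec:count}

Let $\Sym(m)$ be the group of permutations of $m\geqslant5$ points, composed from right to left.

\begin{definition}
A \emph{word} over $\Sym(m)$ in Boolean variables $z_1,\dots,z_k$ is a product of factors. Each factor is either a fixed permutation or a \emph{call} $\gamma^{z_i}$, where $\gamma$ is a $3$-cycle. The word \emph{represents} $f:\{0,1\}^k\to\{0,1\}$ if, for some $3$-cycle $\gamma_0$, its value is $\gamma_0^{f(\bm z)}$ for all $\bm z$.
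\end{definition}

All $3$-cycles are conjugate, so two more fixed factors turn $\gamma_0$ into any prescribed $3$-cycle. Consequently, \emph{words can be substituted}: if $z_i$ is a function of other variables, each call to $z_i$ can be replaced by a word representing that function. Substitution multiplies the numbers of calls but needs no additional points. The first lemma is Barrington's theorem in this notation.

\begin{lemma}[\cite{barrington}]\label{lem:barrington}
For $m\geqslant5$, a function with a circuit of depth $d$ is represented by a word over $\Sym(m)$ with at most $4^d$ calls.
\end{lemma}

Lemma~\ref{lem:barrington} pays a constant factor at every level of binary gates, which is the source of the large exponents. The next lemma provides a gate whose fan-in is exponential in $m$, while the factor paid is only polynomial in $m$.

\begin{lemma}\label{lem:counter}
There are constants $m_0$ and $\kappa_1$ such that, for $m\geqslant m_0$ and $k<2^m$, every binary digit of $z_1+\dots+z_k$ is represented by a word over $\Sym(m)$ with at most $m^{\kappa_1}$ calls to each variable.
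\end{lemma}

The points cannot store the sum, but they can store its residue modulo any small prime. Rotating a cycle of prime length once for each $z_i=1$ computes this residue, and a commutator tests its value. The primes below $m$ together determine the sum. Their residues take only polynomially many bits in $m$, so Lemma~\ref{lem:barrington} is cheap when applied to the reconstruction alone.

\begin{lemma}\label{lem:threshold}
There is a constant $\kappa_2$ such that the following holds for $m\geqslant5$, $N\geqslant4$, $B\geqslant1$, and any $\theta$. Let $X_1,\dots,X_N$ be nonnegative integers given by $B$ binary digits each. The indicator of $X_1+\dots+X_N\geqslant\theta$ is represented by a word over $\Sym(m)$ that makes, for each $i$, at most
\[
N^{\kappa_2(\log m)/m}\,(B\log N)^{\kappa_2}
\]
calls to the digits of $X_i$.
\end{lemma}

The counter turns about $2^m$ summands into $m$ summands with the same total, so $O(1+(\log N)/m)$ rounds suffice. Each digit produced in a round depends on one digit of each summand, because no carry is propagated. A round therefore multiplies the number of calls to a given input by only $m^{O(1)}$. Appendix~\ref{app:count} proves the three lemmas and the following consequence.

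\begin{theorem}\label{thm:bp}
For any $W\geqslant5$, $n\geqslant4$, and $\theta$, the indicator of $z_1+\dots+z_n\geqslant\theta$ has an oblivious permutation program of width $W$ and length at most
\[
n^{1+\kappa_2(\log W)/W}(\log n)^{\kappa_2}.
\]
In particular, for every $\delta>0$, majority has programs of constant width and length $O(n^{1+\delta})$.
\end{theorem}

Theorem~\ref{thm:bp} shows that the lower bound $\Omega(n\log n)$ cannot be raised to $n^{1+\delta}$ with one $\delta>0$ for all constant widths. It also shows that, for majority, a fixed number of classical bits achieves a gate count below the $O(n^2)$ of the one-qubit construction in \cite{maslov}.

\subsection{Depth replaces width and tree size}\label{sec:upper}

We now state the worst-case guarantee.

\begin{theorem}\label{thm:main}
There is a constant $\kappa$ such that the following holds for any input space $\mathcal X$ and any integers $w\geqslant3$, $S\geqslant4$, and $B\geqslant1$. Every $B$-bit forest of size at most $S$ is equal on $\mathcal X$ to a deep forest $h\in\mathcal H_w^\circ$ with
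\[
\dim(h)\leqslant S^{1+\kappa w2^{-w}}(B\log S)^{\kappa}.
\]
In particular, for any concept $c$, distribution $\mathcal D$, and $\epsilon\in[0,1]$,
\[
\mathcal C(\mathcal H_{\mathrm F},c,\mathcal D,\epsilon)\leqslant S
\quad\Longrightarrow\quad
\mathcal C(\mathcal H_w^\circ,c,\mathcal D,\epsilon)\leqslant S^{1+\kappa w2^{-w}}(\log S)^{\kappa}.
\]
\end{theorem}

For fixed $w$, depth is the only resource that grows in Theorem~\ref{thm:main}. The excess in the exponent decays exponentially with the width, and $\lceil\log\log S\rceil$ trees per layer make the overhead polylogarithmic. Together with the separation in \cite{lyu}, this shows that narrow deep forests are sometimes exponentially smaller than forests and never much larger.

The proof passes through programs that change one state at a time.

\begin{definition}
A \emph{move} $a\to b$ under a test $\tau$ changes the current state to $b$ if it equals $a$ and $\tau(\bm x)$ holds, and otherwise does nothing. A test is $x_i\leqslant\xi$, $x_i>\xi$, or always true. A \emph{move program} is a sequence of moves with a start state and an accepting state. It predicts $+1$ exactly when it ends in the accepting state.
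\end{definition}

\begin{lemma}\label{lem:layers}
A move program with at most $2^w$ states and $\ell$ moves is equal to a deep forest in $\mathcal H_w^\circ$ of size at most $(\ell+2)w(3w+4)$.
\end{lemma}

It remains to implement a call to a large tree by moves. Checking each root-to-leaf path separately can take quadratically many moves. A few waiting states let the paths share their prefixes.

\begin{lemma}\label{lem:tree}
Let $g$ be a decision tree with $s$ leaves labeled by $0$ or $1$, and let $a,b,u_1,\dots,u_r$ be distinct states, where $r\geqslant1$. There is a sequence of at most $36rs^{1+1/r}$ moves with the following effect on any initial state outside $\{u_1,\dots,u_r\}$. It ends in $b$ if the initial state is $a$ and $g(\bm x)=1$, and otherwise ends in the initial state.
\end{lemma}

To prove Theorem~\ref{thm:main}, we give about half of the $2^w$ states to the word of Lemma~\ref{lem:threshold} and use the rest as waiting states. Every tree of the forest is then called only a few times, and every call has nearly linear cost. The details are in Appendix~\ref{app:upper}.

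\subsection{Some width is necessary}\label{sec:lower}

Let $\mathcal X=[p]^n$ with $p\geqslant2$ and $n$ odd. Let $c_{\mathrm M}$ be the majority vote of the $n$ stumps that test $x_i>1$, and let $\mathcal U$ be the uniform distribution on $\{1,2\}^n$. Then $\mathcal C(\mathcal H_{\mathrm F},c_{\mathrm M},\mathcal U,0)\leqslant4n$.

\begin{theorem}\label{thm:one}
For all sufficiently large odd $n$,
\[
\mathcal C(\mathcal H_1,c_{\mathrm M},\mathcal U,0)\geqslant2^{n/50}
\quad\text{and}\quad
\mathcal C(\mathcal H_1,c_{\mathrm M},\mathcal U,1/4)\geqslant2^{\sqrt n/11}.
\]
\end{theorem}

Theorem~\ref{thm:one} shows that deep trees and forests are incomparable: each can be exponentially smaller than the other. Both exponents have the right order. A forest of size $S$ is a function of fewer than $S$ tests, so one tree of size $2^{O(S)}$ expresses it. At constant error, majority has a DNF of size $2^{O(\sqrt n)}$ \cite{odonnell}, and a DNF is a deep tree with one layer per term.

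The key point is that a layer of a deep tree can only keep, flip, or overwrite its one bit. The output is thus a parity of the contributions made since the last overwrite. If the model is small, we find a polynomial of low degree over $\mathbb F_2$ on whose support the last overwrite occurs at a fixed layer and the output is constant. Majority admits no such polynomial.

\begin{theorem}\label{thm:superlinear}
For all $w\geqslant1$ and all sufficiently large odd $n$,
\[
\mathcal C(\mathcal H_w,c_{\mathrm M},\mathcal U,0)=\Omega\!\left(\frac{n\log n}{w+\log\log n}\right).
\]
\end{theorem}

Theorem~\ref{thm:superlinear} transfers the bound of \cite{alon,babai} to layers of arbitrarily large trees. It rules out constant overhead at every width $o(\log n)$. At width $\lceil\log\log n\rceil$, it matches Theorem~\ref{thm:main} up to the power of the logarithm. Both lower bounds are proved in Appendix~\ref{app:lower}.

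The remaining case is two trees per layer. Each layer then selects a map on four states, and for a model of polynomial size this selection is computed by polynomial-size DNFs. All groups of maps on four states are solvable, so the composition is in $\mathrm{ACC}^0$ by \cite{therien}. Hence the condition $w\geqslant3$ in Theorem~\ref{thm:main} is optimal unless majority is in $\mathrm{ACC}^0$.

\section{Conclusion}\label{sec:conclusion}

Depth alone cannot replace width, but depth with a constant number of small trees per layer replaces both width and tree size at nearly linear cost. The results concern expressiveness and do not say that greedy training finds these models. We have not optimized $\kappa$, so at $w=3$ the theorem gives only an unspecified polynomial. It remains open whether one fixed width achieves size $S^{1+o(1)}$, and whether a superpolynomial lower bound for two trees per layer can be proved unconditionally.

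\appendix

\section{Mathematical symbols}\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $N$, $S$, $B$ & input dimension, number of trees or summands, size, bits per leaf\\
$w$, $D$ & trees per layer and number of layers\\
$W$, $m$, $r$ & numbers of states, of permuted points, and of waiting states\\
$\mathcal H_{\mathrm F}$, $\mathcal H_w$, $\mathcal H_w^\circ$ & forests, deep forests of width at most $w$, the same with small trees\\
$\mathcal C$ & approximation complexity\\
$c_{\mathrm M}$, $\mathcal U$ & majority of $n$ stumps, uniform distribution on $\{1,2\}^n$\\
$m_0,\kappa,\kappa_1,\kappa_2$ & absolute constants\\
\bottomrule
\end{tabular}
\end{center}

\section{Complete proof for Section~\ref{sec:count}}\label{app:count}

\noindent\textbf{Proof of Lemma~\ref{lem:barrington}.} We use induction on the depth. A variable is represented by one call, and a constant by a fixed factor. Negation needs no further calls, since $\gamma^{1-f}=\gamma(\gamma^{-1})^f$. For $\alpha=(1\,2\,3)$ and $\beta=(3\,4\,5)$, we have
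\[
\alpha^f\beta^g(\alpha^{-1})^f(\beta^{-1})^g=(1\,4\,3)^{fg}\qquad\text{for }f,g\in\{0,1\}.
\]
Thus an AND gate uses four words of smaller depth. OR gates follow by De Morgan's law. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:counter}.} Let $s=z_1+\dots+z_k$. Let $Q$ be the set of odd primes at most $m-2$, and let $M$ be their product. Chebyshev's estimate states that $\sum_{q\leqslant x}\ln q\geqslant0.9x$ for large $x$, where the sum is over primes. Hence, for large $m_0$,
\[
s<2^m\leqslant M\leqslant m^m .
\]

Firstly, we test residues. For $q\in Q$ and $a\in\mathbb Z_q$, let $e_{q,a}$ be the indicator of $s\equiv a\pmod q$. Identify $q$ of the $m$ points with $\mathbb Z_q$, and let $u,v$ be two other points. Let $\sigma$ be the cycle $t\mapsto t+1$ on $\mathbb Z_q$. Since $q$ is odd, $\sigma=\gamma_1\cdots\gamma_{(q-1)/2}$ for some $3$-cycles $\gamma_j$. Since $z_i\in\{0,1\}$, it follows that
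\[
\sigma^s=\prod_{i=1}^k\Big(\gamma_1^{z_i}\cdots\gamma_{(q-1)/2}^{z_i}\Big).
\]
This word has $(q-1)/2$ calls to each variable, and so does the analogous word for $\sigma^{-s}$. With $\bar s=s\bmod q$, consider
\[
\big(\sigma^s\,(0\;u)\,\sigma^{-s}\,(a\;v)\big)^2=\big((\bar s\;u)(a\;v)\big)^2 .
\]
If $\bar s\neq a$, the two transpositions are disjoint and the value is the identity. If $\bar s=a$, the value is the square of the $3$-cycle $(a\;u)(a\;v)$, which is a fixed $3$-cycle. Thus $e_{q,a}$ is represented with $2(q-1)\leqslant2m$ calls to each variable.

Secondly, we recover $s$ from the bits $e_{q,a}$ by a shallow circuit. Let $t_q\in[0,M)$ be the integer that is congruent to $s$ modulo $q$ and to $0$ modulo all other primes in $Q$. It depends only on $s\bmod q$, so each of its digits is an OR of some of the bits $e_{q,a}$. The sum $T=\sum_{q\in Q}t_q$ satisfies $T\equiv s\pmod M$ and $0\leqslant T<mM$. Therefore, $s$ is the unique member of $[0,M)$ among
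\[
T,\quad T-M,\quad\dots,\quad T-(m-1)M .
\]
All these numbers have $O(m\log m)$ digits. Computing $T$, forming the differences in parallel, comparing them with $0$ and $M$, and selecting the valid one each take depth $O(\log m)$.

By Lemma~\ref{lem:barrington}, every digit of $s$ is represented with $m^{O(1)}$ calls to the bits $e_{q,a}$. Substituting the words of the first step gives $2m\cdot m^{O(1)}\leqslant m^{\kappa_1}$ calls to each variable. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:threshold}.} Enlarge $m_0$ so that $K:=\lfloor(2^m-1)/m\rfloor\geqslant2^{m/2}$ for all $m\geqslant m_0$. Put $m_1=\max\{m_0,\lceil\log N\rceil\}=O(\log N)$. We distinguish three cases.

\emph{Case 1: $m_0\leqslant m\leqslant m_1$.} Call a list of $m$ nonnegative integers a \emph{bundle}. We merge $K$ bundles into one with the same total, as follows. Let $Y_1,\dots,Y_{Km}$ be their members. For each position $i\geqslant0$, let $c_i$ be the sum of the $i$-th digits of $Y_1,\dots,Y_{Km}$. Since $c_i\leqslant Km<2^m$, we can write $c_i=\sum_{j=0}^{m-1}c_{i,j}2^j$ with $c_{i,j}\in\{0,1\}$. The new bundle is
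\[
Z_j=\sum_{i\geqslant0}c_{i,j}2^{i+j},\qquad j=0,\dots,m-1 .
\]
Its total is $\sum_i2^ic_i=\sum_tY_t$. Every digit of $Z_j$ is either identically zero or a single bit $c_{i,j}$. By Lemma~\ref{lem:counter}, this digit is represented with at most $m^{\kappa_1}$ calls to digits of each $Y_t$. Hence it uses at most $\rho:=m^{\kappa_1+1}$ calls to digits of each of the $K$ bundles.

Let $L=\lceil\log N/\log K\rceil\leqslant1+2(\log N)/m$, and take a complete $K$-ary tree of height $L$. At its $i$-th leaf, put the bundle $(X_i,0,\dots,0)$ if $i\leqslant N$, and the zero bundle otherwise. At each parent node, merge the bundles of the children.

We claim that each digit of a bundle at height $l$ is represented by a word that makes at most $\rho^l$ calls to the digits of each $X_i$ below the node, and no other calls.
\begin{itemize}
\item Base case. A digit at height $0$ is a single variable or zero.
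\item Induction. Substitute the words for height $l-1$ into the merging word. A given $X_i$ lies below exactly one child. The digits of that child are called at most $\rho$ times, and each of their words makes at most $\rho^{l-1}$ calls to the digits of $X_i$.
\end{itemize}

The root bundle has total $\sum_iX_i<N2^B$, so its $m$ members have at most $B+\lceil\log N\rceil$ digits each. Adding them and comparing the result with $\theta$ takes depth $O(\log(mB\log N))$. By Lemma~\ref{lem:barrington} and substitution, the number of calls to the digits of each $X_i$ is at most
\[
(mB\log N)^{O(1)}\rho^L\leqslant(mB\log N)^{O(1)}\,m^{\kappa_1+1}\,N^{2(\kappa_1+1)(\log m)/m}.
\]
This has the required form, because $m=O(\log N)$ and $\log N\geqslant2$.

\emph{Case 2: $m>m_1$.} Use only $m_1$ of the points and apply Case 1. Since $N^{(\log m_1)/m_1}\leqslant m_1=O(\log N)$, the number of calls is $(B\log N)^{O(1)}$.

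\emph{Case 3: $5\leqslant m<m_0$.} The whole function has a circuit of depth $O(\log(NB))$, so Lemma~\ref{lem:barrington} gives $(NB)^{O(1)}$ calls. In this range, $(\log m)/m$ is bounded below by a positive constant.

A sufficiently large $\kappa_2$ covers all three cases. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:bp}.} Apply Lemma~\ref{lem:threshold} with $m=W$, $N=n$, and $B=1$. Take the points as states and apply the factors from right to left, absorbing the fixed factors into neighboring calls. Each call becomes one step. Start at a point $a$ moved by $\gamma_0$, and accept at $\gamma_0(a)$. The length is at most $n$ times the bound of the lemma. For the last statement, choose $W$ with $\kappa_2(\log W)/W<\delta$. \hfill$\square$

\section{Omitted details for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:layers}}

Encode the states by distinct vectors in $\mathcal Y^w$. The first layer consists of $w$ single leaves that output the start state. A move $a\to b$ under $\tau$ becomes one layer with input $(\bm x,\bm y)$, whose $i$-th tree is as follows.
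\begin{itemize}
\item If $a_i=b_i$, the tree copies $y_i$.
\item If $a_i\neq b_i$, it returns $b_i$ when $y_i=b_i$. Otherwise, it checks $y_j=a_j$ for all $j\neq i$ and then $\tau(\bm x)$, one after another. It returns $a_i$ at the first failure, and $b_i$ if nothing fails.
\end{itemize}
The layer outputs $b$ if $\bm y=a$ and $\tau(\bm x)$ holds, and outputs $\bm y$ otherwise. A last layer tests whether $\bm y$ is the accepting state. There are $\ell+2$ layers, and every tree has at most $w+1$ parent nodes, hence size at most $3w+4$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tree}}

Walk around $g$ in depth-first order, crossing each edge twice, and list the node occupied at each time. The list has $4s-3$ entries, and consecutive entries are adjacent in $g$. For an interval $I$ of the list, the nodes in $I$ therefore form a connected subtree with at most $|I|$ nodes. Let $\tp(I)$ be its node closest to the root. Say that $I$ \emph{accepts} $\bm x$ if the descent of $\bm x$ from $\tp(I)$ reaches a leaf that has label $1$ and occurs in $I$. The whole list accepts $\bm x$ exactly when $g(\bm x)=1$.

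Let $K=\lceil(4s)^{1/r}\rceil\leqslant8s^{1/r}$. For $0\leqslant j\leqslant r$ and $1\leqslant|I|\leqslant K^j$, we construct a sequence $P_j(I)$ with two properties:
\begin{enumerate}
\item[(i)] Every move leaves a state in $\{a,u_1,\dots,u_j\}$, so all other states are unaffected.
\item[(ii)] Started in $a$, the sequence ends in $b$ if $I$ accepts $\bm x$, and in $a$ otherwise.
\end{enumerate}
For $j=0$, the interval contains one node. Use the unconditional move $a\to b$ if this node is a leaf with label $1$, and no move otherwise.

For $j\geqslant1$, split $I$ into at most $K$ intervals of length at most $K^{j-1}$. For each such interval $J$, append the following block.
\begin{enumerate}
\item For every edge on the path from $\tp(I)$ to $\tp(J)$, move $a\to u_j$ if $\bm x$ fails the test of that edge.
\item Run $P_{j-1}(J)$.
\item Move $u_j\to a$ unconditionally.
\end{enumerate}
Property (i) is immediate. For (ii), suppose that a block starts in $a$. If $\bm x$ does not follow the path, the state becomes $u_j$, is unaffected by $P_{j-1}(J)$, and returns to $a$. If $\bm x$ follows the path, the block ends in $b$ when $J$ accepts $\bm x$, and in $a$ otherwise. No move leaves $b$. Finally, $I$ accepts $\bm x$ exactly when, for some $J$, the input follows the path to $\tp(J)$ and $J$ accepts it. This proves (ii).

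Apply $P_r$ to the whole list, which is possible since $K^r\geqslant4s$. Each path above lies in the subtree of $I$ and has at most $|I|-1$ edges. Steps 1 and 3 thus contribute at most $K|I|$ moves for the interval $I$. The intervals at each level partition the list, so the total is at most $4s(rK+1)\leqslant36rs^{1+1/r}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Let $w_0$ be the least integer with $w_0\geqslant3$ and $2^{w_0}\geqslant\log S$. Then
\[
S^{w_02^{-w_0}}\leqslant2^{w_0}\leqslant4\log S .
\]
The claimed bound at $w_0$ is therefore $S(B\log S)^{O(1)}$. Since $\mathcal H_{w_0}^\circ\subset\mathcal H_w^\circ$ for $w\geqslant w_0$, it suffices, after enlarging $\kappa$, to treat $3\leqslant w\leqslant w_0$.

Put $W=2^w\leqslant4\log S$. Divide the $W$ states into $m=W/2+1\geqslant5$ points, $r=W/2-2\geqslant W/4$ waiting states, and one temporary state $\star$.

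Let the forest have trees $h_1,\dots,h_N$ with $s_1,\dots,s_N$ leaves, so that $N\leqslant\sum_is_i\leqslant S$. Apply Lemma~\ref{lem:threshold} to the numbers $X_i=h_i(\bm x)$, padded with zeros to $S$ summands, and delete the calls to the padding. We obtain a word over $\Sym(m)$ that represents the decision of the forest. For each $i$, it makes at most
\[
R=S^{\kappa_2(\log m)/m}(B\log S)^{\kappa_2}
\]
calls to the digits of $h_i(\bm x)$. Each such digit is computed by a tree $g$ with the same splits as $h_i$ and with labels in $\{0,1\}$.

We implement the factors by moves, keeping the state among the $m$ points between factors. For points $a\neq b$, apply Lemma~\ref{lem:tree} with the tree $g$ to the three pairs
\[
a\to\star,\qquad b\to a,\qquad\star\to b
\]
in this order. The effect on the points is the transposition $(a\;b)$ if $g(\bm x)=1$, and the identity otherwise. A $3$-cycle is a product of two transpositions, so a call to a digit of $h_i$ takes at most $216rs_i^{1+1/r}$ moves. In the same way, a fixed permutation takes at most $3m$ unconditional moves. After adjacent fixed factors are multiplied together, their number exceeds the number of calls by at most one.

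Execute the factors from right to left. Start at a point $a$ moved by the output cycle $\gamma_0$, and accept at $\gamma_0(a)$. This move program agrees with the forest on every input, and its number of moves is at most
\[
3m+R\sum_{i=1}^N\big(216rs_i^{1+1/r}+3m\big)=O\big(WRS^{1+1/r}\big).
\]
Lemma~\ref{lem:layers} gives a deep forest in $\mathcal H_w^\circ$ of size $O(w^2WRS^{1+1/r})$. Now $(\log m)/m\leqslant2w2^{-w}$, $1/r\leqslant4\cdot2^{-w}$, and $w\leqslant W\leqslant4\log S$. The size is therefore at most $S^{1+\kappa w2^{-w}}(B\log S)^\kappa$ for a constant $\kappa$.

The two models make the same predictions, so they have the same error for every concept and distribution. Taking $B=1$ proves the second statement. \hfill$\square$

\section{Omitted details for Section~\ref{sec:lower}}\label{app:lower}

Throughout this appendix, we identify the support $\{1,2\}^n$ of $\mathcal U$ with $\{0,1\}^n$ and the labels with $\{0,1\}$. Then $c_{\mathrm M}$ is the majority function.

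\subsection{Proof of Theorem~\ref{thm:one}}

Let $h\in\mathcal H_1$ have size $S$, depth $D$, and error at most $\epsilon$. Fix an integer $t\geqslant0$ with $k:=(n-1)/2-2t\geqslant0$. We prove that
\begin{equation}\label{eq:tradeoff}
\epsilon+S2^{-t-1}\geqslant2^{-n}\sum_{i=0}^k\binom ni .
\end{equation}
All polynomials below are multilinear over $\mathbb F_2$ and are identified with functions on $\{0,1\}^n$.

Firstly, we reduce the degree of the layers. For a leaf of any layer, the tests on raw features along its path define a subcube or the empty set. Call the leaf \emph{long} if this set is a subcube of codimension greater than $t$. Let $E$ be the union of the subcubes of all long leaves and the set where $h\neq c_{\mathrm M}$. There are at most $S$ leaves, so $|E|\leqslant(\epsilon+S2^{-t-1})2^n$.

Fix a layer $d$ and a value $y$ of the augmented feature. The prediction of this layer is the sum of the subcube indicators of those leaves that have label $1$ and whose paths are consistent with $y$. Outside $E$, the long leaves contribute nothing, and the other indicators have degree at most $t$. Interpolating between $y=0$ and $y=1$, we obtain polynomials $a_d,b_d$ of degree at most $t$, with $a_1=0$, such that
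\begin{equation}\label{eq:affine}
y^{(d)}=a_d(\bm x)\,y^{(d-1)}+b_d(\bm x)\qquad\text{for all }\bm x\notin E .
\end{equation}
Here we set $y^{(0)}=0$.

Secondly, suppose that \eqref{eq:tradeoff} fails. Then $|E|$ is less than the dimension of the space of polynomials of degree at most $k$. Hence some nonzero polynomial $P$ in this space vanishes on $E$. Let $d$ be the largest index for which $P'=P(1+a_d)$ is nonzero. It exists because $a_1=0$.

If $P'(\bm x)=1$, then $\bm x\notin E$ and $a_d(\bm x)=0$. Moreover, $a_j(\bm x)=1$ for all $j>d$, by the choice of $d$. Thus \eqref{eq:affine} gives
\[
c_{\mathrm M}(\bm x)=h(\bm x)=b(\bm x),\qquad\text{where }b=b_d+b_{d+1}+\dots+b_D .
\]
At least one of $P'b$ and $P'(1+b)$ is nonzero; call it $P''$. Its degree is at most $k+2t=(n-1)/2$, and majority is constant on its support. So $P''$ vanishes on all inputs of weight at most $(n-1)/2$, or on all inputs of weight at least $(n+1)/2$.

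The first alternative is impossible: take a monomial of $P''$ of least degree, and note that $P''$ equals $1$ at the indicator vector of its variables. The second alternative reduces to the first by replacing every $x_i$ with $1+x_i$. This proves \eqref{eq:tradeoff}.

Finally, we choose $t$.
\begin{itemize}
\item For $\epsilon=0$, take $t=\lfloor n/24\rfloor$, so that $k/n\to5/12$. The right side of \eqref{eq:tradeoff} is $2^{-(1-H(5/12))n-o(n)}$, where $H$ is the binary entropy and $1-H(5/12)<0.0202$. Since $1/24-0.0202>1/50$, we get $S\geqslant2^{n/50}$ for large $n$.
\item For $\epsilon=1/4$, take $t=\lfloor\sqrt n/10\rfloor$. By the central limit theorem, the right side of \eqref{eq:tradeoff} tends to $\Phi(-0.4)>0.34$, where $\Phi$ is the standard normal distribution function. Hence $S\geqslant0.09\cdot2^{\sqrt n/10}\geqslant2^{\sqrt n/11}$ for large $n$. \hfill$\square$
\end{itemize}

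\subsection{Proof of Theorem~\ref{thm:superlinear}}

We use the following result of Alon and Maass \cite{alon} and Babai et al.\ \cite{babai}: an oblivious branching program of width $W\geqslant2$ for the majority of $n$ bits has length $\Omega(n\log n/\log W)$.

We first evaluate a tree with $s$ leaves by moves, using an active state $a$, two output states, and waiting states $u_1,\dots,u_j$, where $j=\lfloor\log s\rfloor$. For a leaf, move from $a$ to the output state of its label. For a parent node, perform four steps:
\begin{enumerate}
\item Move $a\to u_j$ if the input goes to the child with more leaves, with ties fixed arbitrarily.
\item Evaluate the other child.
\item Move $u_j\to a$.
\item Evaluate the child with more leaves.
\end{enumerate}
The child in Step 2 has at most $s/2$ leaves, so its evaluation does not touch $u_j$. No move leaves an output state. By induction, the procedure takes $a$ to the correct output state. It uses two moves per parent node and one per leaf, which is exactly the size of the tree.

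Now let $h\in\mathcal H_w$ express majority with size $S$. We may assume $S\leqslant n^2$, since the claim is otherwise immediate. Evaluate the trees of $h$ one after another, storing the predictions of the previous layer and those already made in the current layer. Each move reads at most one raw feature, at a position fixed in advance. Updates that read no raw feature are absorbed into neighboring steps. This gives an oblivious branching program of length at most $S$ and width at most $4^w(\log S+3)$. The logarithm of this width is $O(w+\log\log n)$, and the cited bound completes the proof. \hfill$\square$

\end{document}
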